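# LEARNING TO DEFER WHEN SKILLS INTERFERE: EXACT CONDITIONS FOR A UNIQUE COMPETENCE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a continually trained cascade, a query kept by the smaller model trains one skill and can erode others. The existing uniqueness certificate for this feedback is a sufficient condition for one skill at a fixed rate of interference. We give necessary and sufficient conditions for any number of skills whose routed updates generate the interference. Each skill has a gain that can be computed in isolation. For skills that are monostable under constant interference, the equilibrium is unique at all interference strengths exactly when every even cycle of the interference graph has subcritical gain. It attracts every trajectory under every delay schedule exactly when all cycles do. In particular, a weakened form of the one-skill certificate guarantees convergence in every network. We also find the exact router temperature that guarantees uniqueness for every distribution of case-level thresholds. Earlier dispersion bounds grow linearly with the learning ratio, whereas the exact value stays bounded for logistic noise and grows as the square root of a logarithm for Gaussian noise. For any fixed smooth skill with finite gain above one, deciding whether a given network has several equilibria is NP-hard.

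## 1 INTRODUCTION

A learning-to-defer rule divides queries between a predictor and a fallback (Madras et al., 2018; Mozannar & Sontag, 2020). If the predictor, or student, trains on the queries it keeps, the rule also shapes its later accuracy. Anonymous (2026) models this with a scalar exposure law. With competence $x$ rescaled to $[0,1]$, keep response $\rho$, and learning ratio $\varphi$, Proposition 3(b) of that paper gives a unique, globally attracting equilibrium whenever

$$G=\sup_x\ \varphi\rho'(x)(1-x)\le 1. \tag{1}$$

That law holds the decay rate fixed. The accompanying experiments, however, trace decay to updates on other skills, and the router controls those updates too. For example, a student that improves at division keeps more division queries. The extra updates weaken its equation solving, so more equations are deferred, and division then suffers less interference. Two skills can therefore have several joint equilibria even though each has only one under any constant interference.

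We determine exactly when this can happen. Interference strengths are hard to measure, so we fix the skills and the router and ask for a guarantee that holds at all strengths.

**Contributions.** (i) **An exact criterion.** Even cycles decide uniqueness, and all cycles decide convergence under delays (Theorem 2). A hypothesis weaker than (1) suffices for any number of skills, interference strengths, and delays (Corollary 3). A second exact criterion allows arbitrary practice transfer (Proposition 4).

(ii) **The critical temperature.** We find the exact smoothing threshold that protects every network under every threshold distribution. It is at most twice the one-skill value (Theorem 5).

(iii) **A computational transition.** Copies of a skill with gain below one always have a unique equilibrium. At any finite gain above one, detecting a second equilibrium is NP-hard (Theorem 6).

## 2 RELATED WORK

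**Routing and competence.** The closest work is Anonymous (2026). Besides (1), it derives a fold envelope for one skill with one threshold, and a sufficient spectral condition for skills coupled by positive transfer. It does not analyze interference that depends on the routing of other skills. Huang & Vishnoi (2026) characterize two basins of attraction in a model of human skill and AI reliance. Kiselev (2026) computes a critical temperature for two experts with linearly reinforced scores.

**Switches and feedback cycles.** Multiple equilibria require a positive circuit (Soulé, 2003). For two mutual repressors, Cherry & Adler (2000) show that some choice of rates gives bistability when the product of the maximal logarithmic slopes exceeds one. Our gain is their quantity, applied to a skill's steady-state exposure, and our choice of weights along a cycle extends their idea. Guilberteau et al. (2021) bound the number of equilibria of switches and single loops, and Enciso (2007) studies delayed negative loops. Theorem 2(a) covers arbitrary directed graphs and shows that overlapping cycles create no further obstruction.

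**Small gain and logarithmic contraction.** Our convergence proof uses the small-gain method for monotone components (Angeli & Sontag, 2003); see Dashkovskiy et al. (2007) for network and cycle conditions. Weight-independent estimates in logarithmic coordinates appear in the spectral uniqueness condition of Allen et al. (2024) and the global stability theorem of Sontag (2026). Avram (2026) obtains a threshold for positive networks that is sharp over a class of responses. Our conditions are exact for the given responses and graph. They allow individual gains above one, and for uniqueness they place no restriction on odd cycles.

## 3 ROUTING, INTERFERENCE, AND COMPETENCE

### 3.1 AN UPDATE TRAINS ONE SKILL AND LOADS THE OTHERS

Write the accuracy of skill $i\in\{1,\dots,n\}$ as $a_i=a_{\min,i}+\Delta_i x_i$, where $\Delta_i=a_{\max,i}-a_{\min,i}$ and $x_i\in[0,1]$. A skill consists of rates $\kappa_i,\mu_i>0$ and a nondecreasing Lipschitz response $\rho_i:[0,1]\to(0,1]$. Put $\varphi_i=\kappa_i/\mu_i$. This class includes smooth routers with exposure floors, and Appendix A.5 treats $\rho_i(0)=0$. Competence evolves as

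$$\dot x_i=\kappa_i v_i(1-x_i)-(\mu_i+w_i)x_i,\qquad v_i=\rho_i(x_i),\qquad w_i=\nu_i+\sum_j M_{ij}v_j. \tag{2}$$

We call $v_i$ the *exposure* and $w_i$ the *load*. Setting $M=0$ and $\nu=0$ recovers the scalar law of Anonymous (2026).

A loopless directed graph $\mathcal G$ has an edge $j\to i$ if updates on $j$ may harm $i$. A shared adapter corresponds to the complete graph. The weights $(M,\nu)$ are *admissible* if they are nonnegative and $M_{ij}=0$ unless $j\to i$ is an edge. Cycles are always simple and directed.

To model stale calibration and late updates, we use the asynchronous framework of Bertsekas & Tsitsiklis (1989). A *delay schedule* replaces $v_j$ in equation $i$, including $j=i$, by $\rho_j(x_j(s_{ij}(t)))$. Here $s_{ij}$ is measurable, $s_{ij}(t)\le t$, and $s_{ij}(t)\to\infty$. Every continuous initial history in $[0,1]^n$ has a unique solution, which remains in that cube.

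### 3.2 THE GAIN OF A SKILL

Drop the index $i$. The load that holds competence at $x$ is

$$W(x)=\kappa\rho(x)\frac{1-x}{x}-\mu,\qquad W(0+)=\infty,\quad W(1)=-\mu.$$

The skill is *regular* if $W(x)=w$ has exactly one solution $X(w)$ for every $w\ge0$. In that case $W>w$ to the left of $X(w)$ and $W<w$ to its right. Thus $X$ is a decreasing bijection from $[0,\infty)$ onto $(0,X(0)]$, and is continuous.

The steady-state exposure $\psi(w)=\rho(X(w))$ is continuous and nonincreasing, with values in $[\rho(0),1]$. Define its logarithmic slopes and the *gain* by

$$S=\left\{\frac{\log(\psi(w)/\psi(w'))}{\log(w'/w)}:\ 0<w<w'\right\},\qquad \gamma=\sup S. \tag{3}$$

A cycle $C$ is *subcritical* if $\prod_{i\in C}\sigma_i<1$ for every choice of $\sigma_i\in S_i$. With the convention $0\cdot\infty=0$, this holds when $\prod_C\gamma_i<1$ and fails when $\prod_C\gamma_i>1$. At equality it holds unless every supremum on the cycle is attained.

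For a $C^1$ response and $0<x<1$, put

$$r(x)=\frac{x}{\varphi(1-x)},\qquad \varepsilon(x)=\frac{x(1-x)\rho'(x)}{\rho(x)},\qquad q(x)=1-\frac{r(x)}{\rho(x)}.$$

Here $\varepsilon$ is the elasticity of exposure with respect to the odds of competence. At an equilibrium, $q=W/(W+\mu)$ is the share of decay caused by the load.

**Lemma 1 (Computing the gain).** *Let $\rho$ be $C^1$.*

*(a) If $\varepsilon<1$ wherever $q\ge0$, the skill is regular. Every element of $S$ is then a value of $q\varepsilon/(1-\varepsilon)$ on $\{q>0\}$, and*

$$\gamma=\sup_{q>0}\frac{q\varepsilon}{1-\varepsilon}.$$

*(b) If the skill is regular, then wherever $q>0$ we have $\varepsilon\le1$ and $\gamma\ge q\varepsilon/(1-\varepsilon)$. The ratio is read as $\infty$ when $\varepsilon=1$.*

## 4 RESULT 1: CYCLE GAINS DECIDE UNIQUENESS AND CONVERGENCE

**Theorem 2 (Exact criterion).** *Fix the skills and the graph $\mathcal G$.*

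*(a) System (2) has exactly one equilibrium for all admissible weights if and only if every skill is regular and every even cycle is subcritical.*

*(b) For all admissible weights there is an equilibrium that attracts every solution under every delay schedule if and only if every skill is regular and every cycle is subcritical.*

*(c) Suppose the reverse of every edge is also an edge. Then uniqueness, global attraction without delays, and global attraction under all delay schedules, each required for all admissible weights, are equivalent. They hold if and only if every skill is regular and every two-cycle is subcritical.*

For regular skills on a shared adapter, the boundary is therefore $\gamma_{(1)}\gamma_{(2)}=1$, where $\gamma_{(1)}$ and $\gamma_{(2)}$ are the two largest gains. The number of skills plays no role. The conditions in (b) also give convergence of full-relaxation retraining,

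$$x_i\ \longmapsto\ \frac{\kappa_iv_i}{\kappa_iv_i+\mu_i+w_i}. \tag{4}$$

**Corollary 3 (A weaker certificate covers every network).** *Suppose each response is $C^1$ and*

$$\varphi_i\rho_i'(x)(1-x)^2<1\qquad(0<x<1). \tag{5}$$

*Then for every $n$, graph, choice of admissible weights, and delay schedule, there is a unique, globally attracting equilibrium.*

Condition (1) implies (5). The guarantee survives unbounded interference because of a cancellation. A skill responds strongly to relative changes in load only when $q$ is large, and (5) forces $\varepsilon<1-q$. The strict inequality cannot be dropped: a response that agrees with $r$ on an interval gives equality there and has a continuum of equilibria.

**Practice transfer.** Updates on one skill may also help another. To allow this, replace $\kappa_iv_i$ in the undelayed system (2) by $\sum_jK_{ij}v_j$, where $K\ge0$ has no zero row. With $M=0$ this is the model in Appendix G.3 of Anonymous (2026).

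**Proposition 4 (Arbitrary transfer and interference).** *Let $n\ge2$, let $\mathcal G$ be complete, and let the responses be $C^1$ and nonconstant. Put $E_i=\sup_x\varepsilon_i(x)$. The following are equivalent:*

1. *The equilibrium is unique for all $K,M,\nu$.*
2. *There is a globally attracting equilibrium for all $K,M,\nu$.*
3. *$E_i+E_j\le1$ for all $i\ne j$.*

## 5 RESULT 2: INTERFERENCE AT MOST DOUBLES THE CRITICAL TEMPERATURE

Let $F$ be a distribution function with a positive log-concave density on $\mathbb R$. Let $\ell$ be a $C^1$ link with $\ell'>0$ on $[0,1]$. A router with temperature $T>0$ and case-level thresholds $\Theta$ has response

$$\rho(x)=\mathbb E\,F\!\left(\frac{\ell(x)-\Theta}{T}\right).$$

The real random variable $\Theta$ may have any distribution. Put $I(p)=F'(F^{-1}(p))$ and $\beta(x)=x(1-x)\ell'(x)$, and define

$$T_1=\sup_{0<r(x)<1}\beta(x)\frac{I(r(x))}{r(x)},\qquad T_*=\sup_{0<r(x)<p<1}\beta(x)\frac{I(p)}{p}\left(2-\frac{r(x)}{p}\right). \tag{6}$$

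**Theorem 5 (Critical temperature).**

*(a) If each skill's temperature exceeds its own $T_*$, the conclusion of Corollary 3 holds for all threshold distributions.*

*(b) If $T<T_*$, there is a constant threshold $\Theta$ such that two copies of the skill have several equilibria for some weights.*

*(c) $T_1\le T_*\le2T_1<\infty$. For $T>T_1$, the skill is regular with finite gain under every threshold distribution.*

For logistic noise and the link $\ell=\log a$, with $a_{\min}>0$, the value $T_1$ is the fold envelope in Eq. (12) of Anonymous (2026). Part (c) extends that envelope from a single threshold to all mixtures. For this link, as $\varphi\to\infty$,

$$T_*\ \longrightarrow\ 2\,\frac{\sqrt{a_{\max}}-\sqrt{a_{\min}}}{\sqrt{a_{\max}}+\sqrt{a_{\min}}}. \tag{7}$$

This is twice the limit of $T_1$, so the factor two is optimal. Table 1 gives the values for the link $\ell=a$.

| Noise | Earlier dispersion bound, one skill | Exact $T_*$, all networks |
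|---|---|---|
| Logistic | $\Delta\varphi/4$ | $\Delta\varphi/(1+\sqrt{1+2\varphi})^2<\Delta/2$ |
| Gaussian | $\Delta\varphi/\sqrt{2\pi}$ | $(1+o(1))\,\Delta\sqrt{(\log\varphi)/2}$ as $\varphi\to\infty$ |

Table 1: **Noise scale needed for uniqueness.** The earlier bounds are from Appendix E.2 of Anonymous (2026).

That paper fits $\Delta=0.46$ and $\varphi=21.8$. At these values its logistic dispersion bound requires a scale of $2.51$ for one skill, whereas $T_*\approx0.170$ for any network. The fit does not separate baseline decay from interference, but $\Delta/2=0.23$ suffices for every such split.

## 6 RESULT 3: ABOVE THE THRESHOLD, UNIQUENESS IS HARD TO DECIDE

When the criterion fails, particular weights may still give a unique equilibrium. No polynomial-time test recognizes exactly those weights unless P = NP.

**Theorem 6 (Hardness).** *Fix any regular skill with a $C^1$ response and $1<\gamma<\infty$. There is a finite set $\mathcal W\subset[0,\infty)$, depending only on the skill, for which the following problem is NP-hard. Given a network of copies of this skill, with all entries of $M$ and $\nu$ in $\mathcal W$, decide whether it has more than one equilibrium. This holds even with in-degree at most three.*

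For $\gamma<1$ the answer is always no, by Theorem 2. The proof of Theorem 5 supplies a skill satisfying Theorem 6 at every temperature in $(T_1,T_*)$. Thus hardness begins at the uniqueness threshold, as it does for approximate counting in the hard-core model (Sly, 2010). Our reduction uses the standard ideas of restoring signals with inverter chains and simulating Boolean gates.

## 7 IMPLICATIONS AND SCOPE

**Audit skills separately.** The criterion uses each skill's response and learning ratio, together with the graph of possible interference. It requires no estimate of $M$.

**Direct interventions at cycles.** A separate adapter removes a skill's edges. Training at a fixed dose makes its response constant and its gain zero. For regular skills, either intervention restores the guarantee of Theorem 2(b) exactly when the treated skills meet every cycle that is not subcritical.

**Scope.** The results concern model (2) with nondecreasing responses; certificate (1) does not assume monotonicity. We do not derive the model from neural training, and a unique equilibrium need not have high competence. One case is not characterized: convergence without delays on a graph with one-way edges, when only odd cycles fail to be subcritical.

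## 8 CONCLUSION

For interfering skills, uniqueness at all interference strengths is decided by the gains around even cycles. Convergence under all delays is decided by the gains around all cycles. These criteria extend the one-skill certificate to arbitrary networks, give the exact critical temperature, and locate the point at which deciding uniqueness becomes hard.

## A PROOFS FOR SECTIONS 3 AND 4

### A.1 PRELIMINARIES

Equilibria are the fixed points of (4), so one exists by Brouwer's theorem. For regular skills, the relations $v_i=\rho_i(x_i)$ and $x_i=X_i(\nu_i+(Mv)_i)$ put equilibria in bijection with the solutions of

$$v_i=\psi_i\big(\nu_i+(Mv)_i\big),\qquad i=1,\dots,n. \tag{8}$$

We use two elementary facts.

**Averaging.** Let $v,v'$ be positive vectors that give different loads $w_i,w_i'$. Row $i$ of $M$ is then nonzero, so both loads are positive. The ratio $w_i/w_i'$ is a weighted average of $1$ and the ratios $v_j/v_j'$ with $M_{ij}>0$. Hence some in-neighbor $j$ of $i$ satisfies

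$$\operatorname{sign}\log\frac{v_j}{v_j'}=\operatorname{sign}\log\frac{w_i}{w_i'},\qquad \left|\log\frac{v_j}{v_j'}\right|\ge\left|\log\frac{w_i}{w_i'}\right|. \tag{9}$$

**Relaxation.** Suppose $\dot x=A(t)(1-x)-B(t)x$, with bounded measurable coefficients $A\ge0$ and $B\ge\mu>0$. Then $x$ relaxes toward $A/(A+B)$ at rate $A+B\ge\mu$. Variation of constants gives

$$\liminf\frac{A}{A+B}\le\liminf x\le\limsup x\le\limsup\frac{A}{A+B}. \tag{10}$$

**Proof of Lemma 1.** Since $W+\mu=\mu\rho/r$,

$$x(1-x)(\log\rho)'=\varepsilon,\qquad x(1-x)W'=-(W+\mu)(1-\varepsilon). \tag{11}$$

For a regular skill, $W$ decreases strictly on $\{q>0\}=(0,X(0))$, so $\varepsilon\le1$ there. The elements of $S$ are the ratios of the increments of $\log\rho$ and $-\log W$ between two points of this interval. As one point tends to the other, (11) shows that the ratio tends to $q\varepsilon/(1-\varepsilon)$, or to $\infty$ if $\varepsilon=1$. This proves (b).

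Under the hypothesis of (a), every root of $W=w\ge0$ has $W'<0$, so there is exactly one root. Cauchy's mean value theorem expresses each element of $S$ as a value of $q\varepsilon/(1-\varepsilon)$. Together with (b), this gives the formula for $\gamma$. □

### A.2 PROOF OF THEOREM 2: SUFFICIENCY

**Part (a).** Suppose $v\ne v'$ both solve (8), and put $d_i=\log(v_i/v_i')$. If $d_i\ne0$, then $w_i\ne w_i'$ and

$$d_i=-\sigma_i\log(w_i/w_i')\qquad\text{for some positive }\sigma_i\in S_i.$$

By (9), there is an in-neighbor $\pi(i)$ such that $d_{\pi(i)}$ has the sign opposite to $d_i$ and $|d_i|\le\sigma_i|d_{\pi(i)}|$.

The map $\pi$ sends the nonempty finite set $\{i:d_i\ne0\}$ into itself, so it has a periodic orbit. This orbit is a cycle $C$ of $\mathcal G$, traversed backward. The signs alternate along it, so its length is even. Multiplying the inequalities gives $\prod_C\sigma_i\ge1$, contradicting subcriticality.

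**Part (b).** Fix a delay schedule and a solution. Let $x_i^+$ and $x_i^-$ be its upper and lower limits. Put $v_i^\pm=\rho_i(x_i^\pm)$ and $w^\pm=\nu+Mv^\pm$. Since $s_{ij}(t)\to\infty$, (10) gives

$$0<\frac{\kappa_iv_i^-}{\kappa_iv_i^-+\mu_i+w_i^+}\le x_i^-\le x_i^+\le\frac{\kappa_iv_i^+}{\kappa_iv_i^++\mu_i+w_i^-}. \tag{12}$$

The same bounds hold for the iterates of (4). They say that $W_i(x_i^-)\le w_i^+$ and $W_i(x_i^+)\ge w_i^-$. By regularity,

$$X_i(w_i^+)\le x_i^-\le x_i^+\le X_i(w_i^-). \tag{13}$$

Put $d_i=\log(v_i^+/v_i^-)\ge0$. If $d_i>0$, then (13) forces $w_i^+>w_i^-$. By (13) and (9), there are $\sigma_i\in S_i$ and an in-neighbor $\pi(i)$ with

$$d_i\le\log\frac{\psi_i(w_i^-)}{\psi_i(w_i^+)}=\sigma_i\log\frac{w_i^+}{w_i^-}\le\sigma_i\,d_{\pi(i)}.$$

In particular $d_{\pi(i)}>0$. A periodic orbit of $\pi$ would again be a cycle with $\prod\sigma_i\ge1$. Hence $d=0$ and $w^+=w^-$. By (13) the solution converges to an equilibrium, which is unique by (a). □

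### A.3 PROOF OF THEOREM 2: NECESSITY AND PART (c)

If a skill is not regular, some background load gives it several equilibria with $M=0$. We may therefore assume that all skills are regular.

**Lemma 7 (Slopes occur at all small scales).** *Let $\sigma\in S$ and $0<\sigma'\le\sigma$. For every sufficiently small $h>0$ there is $w>0$ with $\psi(w)/\psi(e^hw)=e^{\sigma'h}$.*

*Proof.* The function $g(s)=-\log\psi(e^s)$ is continuous, bounded, and nondecreasing, and it has a chord of slope $\sigma$. We first show that some interval of length $h$ has increment at least $\sigma h$. This is clear if $g$ coincides with the chord.

Otherwise, splitting at a point off the chord gives an interval of some length $L$ with chord slope $\sigma''>\sigma$. Cover it by $\lceil L/h\rceil$ consecutive intervals of length $h$. One of them has increment at least $\sigma''hL/(L+h)$, which exceeds $\sigma h$ for small $h$.

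Finally, $g(s+h)-g(s)\to0$ as $s\to\infty$. By continuity, some increment equals $\sigma'h$. □

Let $1\to2\to\dots\to m\to1$ be a cycle that is not subcritical. Set $\nu=0$, and give weight zero to all other edges.

Suppose $\sigma_1,\dots,\sigma_m$ are positive and each $\sigma_i$ is at most some element of $S_i$. Take $h_1>0$ small and put $h_{i+1}=\sigma_ih_i$ for $1\le i\le m$. Lemma 7 provides loads $w_i^\pm$ and exposures $v_i^\pm=\psi_i(w_i^\mp)$ with

$$w_i^+/w_i^-=e^{h_i},\qquad v_i^+/v_i^-=e^{h_{i+1}}.$$

For $i<m$, set $M_{i+1,i}=w_{i+1}^-/v_i^-$. Then

$$M_{i+1,i}\,v_i^\pm=w_{i+1}^\pm. \tag{14}$$

**Even cycles.** Start from slopes with product at least one, and decrease one of them until $\prod\sigma_i=1$. Then $h_{m+1}=h_1$, so $M_{1m}=w_1^-/v_m^-$ extends (14) to the last edge. Both $(v_1^+,v_2^-,\dots,v_m^-)$ and $(v_1^-,v_2^+,\dots,v_m^+)$ solve (8) on the cycle. Placing the other skills at their unloaded equilibria gives two equilibria. This proves necessity in (a), and in (b) for even cycles.

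**Odd cycles.** Hold the load of skill 1 at $w$. The remaining graph is a path, so by Appendix A.2 the quantity $M_{1m}\rho_m(x_m(t))$ converges, from any initial state, to

$$\Phi(w)=M_{1m}\psi_m\big(M_{m,m-1}\psi_{m-1}(\cdots M_{21}\psi_1(w)\cdots)\big).$$

The map $\Phi$ is nonincreasing because $m$ is odd. We claim that the weights, a load $w^*$, and numbers $\lambda_0,\lambda_1,\dots$ with $\inf_k\lambda_k>0$ can be chosen so that

$$\Phi(w^*e^{-\lambda_k})>w^*e^{\lambda_{k+1}},\qquad \Phi(w^*e^{\lambda_k})<w^*e^{-\lambda_{k+1}}\qquad(k\ge0). \tag{15}$$

*Case 1: $\prod\gamma_i>1$.* Use construction (14) with $\prod\sigma_i>1$. Since $h_{m+1}>h_1$, we can choose $M_{1m}$ with

$$M_{1m}v_m^-<w_1^-<w_1^+<M_{1m}v_m^+.$$

As $\Phi(w_1^\pm)=M_{1m}v_m^\mp$, (15) holds with $w^*=\sqrt{w_1^-w_1^+}$ and $\lambda_k=h_1/2$.

*Case 2: $\prod\gamma_i=1$ and every supremum is attained.* The function $-\log\psi_i(e^s)$ is $\gamma_i$-Lipschitz and has a chord of slope $\gamma_i$, so it coincides with that chord. Thus $\psi_i(w)$ is proportional to $w^{-\gamma_i}$ near some $w_i^*$. In place of (14), set $M_{i+1,i}=w_{i+1}^*/\psi_i(w_i^*)$ cyclically. Then $\Phi(w)=(w^*)^2/w$ near $w^*=w_1^*$. Any sufficiently small, strictly decreasing sequence $\lambda_k$ with a positive limit satisfies (15).

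Now delay only the edge $m\to1$, taking $s_{1m}(t)=t_k$ on $[t_k,t_{k+1})$, with $t_1=0$. On this interval skill 1 has the constant load $u_k=M_{1m}\rho_m(x_m(t_k))$. Choose $x_m(0)$ so that $u_1=\Phi(w^*e^{-\lambda_0})>w^*e^{\lambda_1}$.

If $u_k>w^*e^{\lambda_k}$, then $\Phi(u_k)<w^*e^{-\lambda_{k+1}}$. Taking $t_{k+1}\ge t_k+1$ large enough therefore gives $u_{k+1}<w^*e^{-\lambda_{k+1}}$. The opposite case is symmetric. This defines a delay schedule and a solution for which $u_k$ does not converge, proving necessity in (b).

**Part (c).** Attraction under all schedules implies attraction without delays, which implies uniqueness. By (a), uniqueness forces regularity and subcritical two-cycles. If every edge lies in a subcritical two-cycle, then on any cycle $C$,

$$\Big(\prod_{i\in C}\sigma_i\Big)^2=\prod_{(j\to i)\in C}\sigma_j\sigma_i<1.$$

Part (b) then gives attraction under all schedules. □

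### A.4 PROOFS OF COROLLARY 3 AND PROPOSITION 4

**Proof of Corollary 3.** By Lemma 1(a), a skill is regular with $S\subset[0,1)$ whenever

$$\varepsilon(1+q)<1\quad\text{on }\{q\ge0\}. \tag{16}$$

If every skill satisfies (16), all cycles are subcritical and Theorem 2(b) applies. Under (5),

$$\varepsilon=\varphi\rho'(x)(1-x)^2\,\frac r\rho<1-q.$$

Hence $\varepsilon(1+q)<1-q^2\le1$ on $\{q\ge0\}$. □

**Proof of Proposition 4.** Statement 2 implies statement 1. Each $E_i$ is positive because $\rho_i$ is nonconstant.

*3 implies 2.* Take any two solutions. Let $x_i^+$ be the larger of their upper limits and $x_i^-$ the smaller of their lower limits. Put

$$v_i^\pm=\rho_i(x_i^\pm),\qquad d_i=\log(v_i^+/v_i^-),\qquad D_i=\operatorname{logit}x_i^+-\operatorname{logit}x_i^-.$$

These are finite by (10). Since $\varepsilon_i$ is the derivative of $\log\rho_i$ with respect to $\operatorname{logit}x$, we have $d_i\le E_iD_i$. Relabel so that $d_1\ge d_2\ge\cdots$.

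Write $A_i(v)=(Kv)_i$ and $B_i(v)=\mu_i+\nu_i+(Mv)_i$. Let $v$ maximize and $v'$ minimize $A_i/B_i$ over the box $\prod_j[v_j^-,v_j^+]$. By (10),

$$D_i\le\log\frac{A_i(v)}{A_i(v')}+\log\frac{B_i(v')}{B_i(v)}\le\alpha+\alpha',$$

where $\alpha=\max_j(\log(v_j/v_j'))_+$ and $\alpha'=\max_j(\log(v_j'/v_j))_+$. The last inequality is strict if $\alpha'>0$, because $\mu_i>0$. If both maxima are positive, they occur at different indices. Thus $\alpha+\alpha'\le d_1+d_2$ in all cases.

Suppose $d_2>0$. Then $D_i<d_1+d_2$ for every $i$: this follows from strictness when $\alpha'>0$, and from $\alpha\le d_1$ otherwise. Hence $d_1+d_2<(E_1+E_2)(d_1+d_2)$, a contradiction.

So $d_2=0$ and $d_1\le E_1d_1$. Since $E_1\le1-E_2<1$, we get $d_1=0$, and every $D_i$ vanishes. Any two solutions therefore have a common limit. Taking one of them to be an equilibrium, which exists by Brouwer's theorem, proves statement 2.

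*1 implies 3.* Suppose $E_1+E_2>1$. Each $\varepsilon_i$ is continuous and tends to zero at the endpoints. We can therefore choose points $x_1,x_2$ at which $\varepsilon_1,\varepsilon_2\in(0,1)$ and $\varepsilon_1+\varepsilon_2>1$. Equivalently,

$$\frac{\varepsilon_1}{1-\varepsilon_1}\cdot\frac{\varepsilon_2}{1-\varepsilon_2}>1.$$

Take $K$ diagonal with large entries. This is system (2) with large $\kappa_i$, so $q_i(x_i)$ is arbitrarily close to one while $\varepsilon_i$ is unchanged. Either some skill is not regular, or Lemma 1(b) gives $\gamma_1\gamma_2>1$. In both cases Theorem 2(a) supplies weights with several equilibria. □

### A.5 RESPONSES THAT VANISH AT ZERO

If $\rho_i(0)=0$, then $x_i=0$ is an equilibrium of the unloaded skill. If there is another, uniqueness already fails at $M=0$, $\nu=0$.

Otherwise $W_i<0$ on $(0,1]$. The upper bound in (12) still holds, and $x_i^+>0$ would give $W_i(x_i^+)\ge0$. Hence $x_i\to0$ in every solution, and the skill contributes nothing to equilibrium loads or to $w^\pm$. Theorem 2 therefore holds after such skills are deleted from the graph. Integrating (5) from zero gives $\rho_i<r_i$ on $(0,1)$, which is this second case. So Corollary 3 also holds without the positivity assumption.

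## B PROOFS FOR SECTION 5

**Proof of Theorem 5.** The function $I$ is concave (see Bobkov, 1996): its right derivative at $p$ is the right derivative of $\log F'$ at $F^{-1}(p)$, which is nonincreasing. Since $I>0$, the ratio $I(p)/p$ is also nonincreasing. The density $F'$ is bounded and continuous, so $\rho$ is $C^1$. Jensen's inequality gives

$$\rho'(x)=\frac{\ell'(x)}{T}\,\mathbb E\,I\!\left(F\!\left(\frac{\ell(x)-\Theta}{T}\right)\right)\le\frac{\ell'(x)}{T}I(\rho(x)).$$

Thus

$$\varepsilon\le\frac{\beta}{T}\,\frac{I(\rho)}{\rho}, \tag{17}$$

with equality when $\Theta$ is constant.

(a) On $\{q\ge0\}$ we have $r\le\rho<1$ and $1+q=2-r/\rho$. By (17), and by continuity when $\rho=r$, we get $\varepsilon(1+q)\le T_*/T<1$. This is (16).

(b) Choose $(x,p)$ at which the expression defining $T_*$ exceeds $T$, and set $\Theta=\ell(x)-TF^{-1}(p)$. Then $\rho(x)=p$, $q(x)>0$, and $\varepsilon(1+q)>1$ at $x$. By Lemma 1(b), either the skill is not regular or $\gamma>1$. Apply Theorem 2(a) to a two-cycle.

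(c) Letting $p\downarrow r(x)$ gives $T_*\ge T_1$. Monotonicity of $I(p)/p$ gives $T_*\le2T_1$. The value $T_1$ is finite because $\beta I(r)/r=\varphi(1-x)^2\ell' I(r)$ is bounded. If $T>T_1$, then (17) gives $\varepsilon\le T_1/T<1$ on $\{q\ge0\}$, and Lemma 1(a) applies. □

**Logistic noise, $\ell=a$.** Here $I(p)=p(1-p)$ and $\beta=\Delta x(1-x)$. We have

$$(1-p)(2-r/p)=2+r-2p-r/p\le(\sqrt2-\sqrt r)^2.$$

Equality holds at $p=\sqrt{r/2}$, which lies in $(r,1)$ when $r<1/2$. Write $x=(1-\cos\omega)/2$ with $0<\omega<\pi$, and put $R=\sqrt{1+2\varphi}$. For $r<1$,

$$0<\sqrt{x(1-x)}\,(\sqrt2-\sqrt r)=\frac{\sqrt{2\varphi}\sin\omega+\cos\omega-1}{2\sqrt\varphi}\le\frac{R-1}{2\sqrt\varphi}.$$

Equality holds at $\cos\omega=1/R$, where $r=2/(R+1)^2<1/2$. Therefore

$$T_*=\frac{\Delta(R-1)^2}{4\varphi}=\frac{\Delta\varphi}{(1+R)^2}.$$

**Gaussian noise, $\ell=a$.** For a standard normal $Z$, we have $I(p)/p=\mathbb E[-Z\mid Z\le F^{-1}(p)]$. Jensen's inequality gives $\exp(tI(p)/p)\le e^{t^2/2}/p$ for $t>0$, so $I(p)/p\le\sqrt{2\log(1/p)}$. The normal tail asymptotic shows that the ratio of the two sides tends to one as $p\to0$.

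Since $p>r\ge x/\varphi$, as $\varphi\to\infty$,

$$T_*\le2\Delta\sup_x x(1-x)\sqrt{2\log(\varphi/x)}\le\Delta\sqrt{(\log\varphi)/2}+O(\Delta).$$

Taking $x=1/2$ and $p=(\log\varphi)/\varphi$ in (6) gives the matching lower bound.

**Logistic noise, $\ell=\log a$.** The expression defining $T_1$ is

$$\beta(1-r)=\frac{(a-a_{\min})\,[\varphi(a_{\max}-a)-(a-a_{\min})]}{\varphi\Delta a},$$

which is the fold locus in Eq. (11) of Anonymous (2026). With $u=x/(1-x)$,

$$\beta=\frac{\Delta}{a_{\min}/u+a_{\min}+a_{\max}+a_{\max}u},\qquad \sup\beta=\frac{\Delta}{(\sqrt{a_{\max}}+\sqrt{a_{\min}})^2}.$$

We have $T_1\le\sup\beta$ and $T_*\le2\sup\beta$. At the maximizer of $\beta$, $r\to0$ as $\varphi\to\infty$. Taking $p=\sqrt r$ there shows that both bounds are attained in the limit, which proves (7).

## C PROOF OF THEOREM 6

### C.1 AN AMPLIFIER

Since $\gamma<\infty$, Lemma 1(b) and (11) give $W'<0$ on $(0,X(0))$. Hence $\psi$ is $C^1$ on $(0,\infty)$. Since $\gamma>1$, there is $w_*$ with $\sigma=-w_*\psi'(w_*)/\psi(w_*)>1$. Put

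$$m_0=\frac{w_*}{\psi(w_*)},\qquad Q(w)=\frac{w}{\psi(m_0\psi(w))}.$$

Then $Q(0+)=0$, $Q(\infty)=\infty$, and $w_*Q'(w_*)/Q(w_*)=1-\sigma^2<0$.

The critical values of a $C^1$ function of one variable have measure zero (Sard's theorem). We can therefore choose a regular value $m_1=Q(w_0)$ with $Q'(w_0)<0$. The set $Q^{-1}(m_1)$ is compact and discrete, and it has points on both sides of $w_0$. Let $w_-<w_0<w_+$ be the nearest ones. Then $Q'(w_\pm)>0$.

The nondecreasing map

$$f(w)=m_1\psi(m_0\psi(w))=m_1w/Q(w)$$

fixes these three points. It satisfies $f(w)<w$ on $(w_-,w_0)$, $f(w)>w$ on $(w_0,w_+)$, and $0\le f'(w_\pm)<1$.

Consequently its iterates $f^k$ preserve $[w_-,w_+]$. They converge to $w_-$ uniformly on compact subsets of $(w_-,w_0)$, and to $w_+$ uniformly on compact subsets of $(w_0,w_+)$. By the chain rule, their derivatives tend to zero uniformly on the same sets. Also $\psi(w_-)>\psi(w_+)$, because $f(w_-)\ne f(w_+)$.

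### C.2 GATES

A gate is a path of $2k+1$ copies of the skill with successive weights $m_0,m_1,\dots,m_0,m_1$. Only its first skill receives any other load. If that load is $w$, the last skill has equilibrium exposure $v=\psi(f^k(w))$. Define the gate's *signal* as

$$y=C\,(v-\psi(w_+)),\qquad C=\frac1{\psi(w_-)-\psi(w_+)}\ge1.$$

Every signal satisfies $|y|\le C$. Fix $\zeta>0$ with $\zeta(3C+1)<\min(w_0-w_-,\,w_+-w_0)$.

Each gate has a threshold $\theta\in\{1/4,3/4\}$ and reads the sum $u$ of the signals of at most three other gates. Its first skill receives load $w_0+\zeta(u-\theta)$. This is realized by edges of weight $\zeta C$ and a positive background load, which depends only on $\theta$ and the number of inputs. All weights thus come from a fixed finite set.

This load always lies in $(w_-,w_+)$, so every equilibrium signal lies in $[0,1]$. By (8), equilibria correspond bijectively to signal vectors in the unit cube that satisfy

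$$y=N(u-\theta)\ \text{ at every gate},\qquad N(t)=C\big[\psi(f^k(w_0+\zeta t))-\psi(w_+)\big]. \tag{18}$$

Let $\eta=1/30$. By Appendix C.1 we can fix $k$, depending only on the skill, so that

- $N\ge1-\eta$ on $[-1,-1/8]$;
- $N\le\eta$ on $[1/8,3]$;
- $|N'|\le\eta$ on both intervals.

Call a signal *low* if it lies in $[0,\eta]$ and *high* if it lies in $[1-\eta,1]$. For either threshold the gate acts as NOR. If all inputs are low, the output is high. If one input is high, the output is low, whatever the other inputs are. In addition, a one-input gate with $\theta=1/4$ is low when $u\ge1/2$, and one with $\theta=3/4$ is high when $u\le1/2$.

Call a low/high labelling of all gates *consistent* if it obeys every NOR relation. The right side of (18) maps the box of such a labelling into itself. On that box it is a contraction in the maximum norm, with constant at most $3\eta$. Each consistent labelling therefore carries exactly one equilibrium.

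### C.3 THE REDUCTION

Take a formula in conjunctive normal form with at most three distinct literals per clause. Add a fresh variable as a unit clause. This preserves satisfiability and ensures that the all-false assignment fails.

Write $\mathrm{NOR}$ for the gate with threshold $1/4$ and $\mathrm{NOR}'$ for the gate with threshold $3/4$. For each variable $j$, create the signals

$$p_j=\mathrm{NOR}(\bar p_j,z),\qquad \bar p_j=\mathrm{NOR}(p_j),\qquad \hat p_j=\mathrm{NOR}(\mathrm{NOR}'(p_j)).$$

The signals $\hat p_j$ and $\bar p_j$ represent the positive and negative literal. For each clause, take the NOR of its literal signals. Let $z$ be the OR of the clause signals, computed by a binary tree in which each OR is a two-input NOR followed by a one-input NOR. The network has linear size and in-degree at most three.

Evaluating the circuit on the all-false assignment gives a consistent labelling in which $z$ is high. If the formula is satisfiable, a satisfying assignment gives another consistent labelling, in which $z$ is low. There are then at least two equilibria.

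Now suppose the formula is unsatisfiable, and consider any equilibrium, including one with intermediate signals. Declare variable $j$ true if $p_j>1/2$. If it is true, $\bar p_j$ is low. If it is false, $\mathrm{NOR}'(p_j)$ is high, so $\hat p_j$ is low. Thus every false literal has a low signal.

Some clause contains only false literals, so its signal is high, and hence $z$ is high. This forces every $p_j$ to be low. All remaining signals then take the labels of the all-false assignment. That labelling carries exactly one equilibrium, so the equilibrium is unique.

The network therefore has more than one equilibrium if and only if the formula is satisfiable. □
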